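# A Kruskal Theorem for Beta-Eta-Normal Lambda Terms of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend Kruskal's tree theorem to simply-typed lambda terms in long βη-normal form with bound variables of any order. Base types are identified. An embedding step replaces one occurrence of a function symbol or variable by a combinator, which may use a choice operator and a dummy constant, and normalizes the result. This embedding is decidable and agrees with the usual one on first-order terms. We prove that it is a well-partial-order on the terms of a fixed type over finitely many function symbols and free variables. Hence higher-order simplification orders are well-founded on these terms. Such orders can handle rules which trigger β-reduction. We show this for all systems over a finite signature which are oriented by the core of the computability path order NCPO and whose left-hand sides contain neither abstractions nor applied variables. The recursors of Gödel's T are an example.

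## 1 Introduction

There are two ways to see that a first-order path order is well-founded. One is a direct proof for the order at hand. The other is Kruskal's tree theorem [10], from which Dershowitz [6] concluded that, over a finite signature, every strict order containing homeomorphic embedding is well-founded. The second way covers all such *simplification orders* at once and underlies the theory of simple termination [12]. It also shows that every infinite rewrite sequence contains a term which is embedded in a later one. This paper concerns the corresponding questions for higher-order rewrite systems (HRSs) [11], which rewrite simply-typed lambda terms modulo βη.

The higher-order recursive path order [8] and the computability path order CPO [5] are justified in the first way, by computability arguments. Niederhauser and Middeldorp [15] recently adapted CPO to βη-normal forms, and their order NCPO inherits well-foundedness from CPO. Blanqui, Jouannaud and Rubio [4] noted that a Kruskal theorem for terms with binders was missing and doubted that there is one. Early higher-order reduction orders instead interpreted lambda terms as first-order terms [2]. There is also a Kruskal theorem for acyclic term graphs [13], which have sharing but no binding. Closest to our work, Asada and Kobayashi [1] conjectured that embedding extends to well-quasi-orders at all types which are closed under application, and proved this up to order two. We do not require closure under application and make no claim about their conjecture.

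Our goal is an embedding which is a well-partial-order at every order and can still be combined with rules like those of Gödel's T. The two obvious candidates each fail one of these requirements.

**Example 1.** Suppose that a binder may be deleted only when its variable has disappeared. Then the terms
$$t_n=\mathsf k(\lambda x_1.\,\mathsf b(x_1,\mathsf k(\lambda x_2.\,\mathsf g(x_1,x_2,\ \cdots\ \mathsf k(\lambda x_n.\,\mathsf g(x_{n-1},x_n,\mathsf d(x_n)))\cdots))))$$
with $n\ge 2$ form an infinite antichain, because the chain of variables from $\mathsf b$ to $\mathsf d$ cannot be shortened.

So suppose that deleting a binder may also rename its variable to another variable occurring below it. At higher types this conflicts with the rule $\mathsf{ap}(F,X)\to F\,X$. Let $x,z,z'$ have type $o\to o$ and put
$$G=\lambda w.\,\mathsf h(\lambda x.\,\mathsf p(\mathsf{ap}(\lambda z'.\,x(z'\mathsf a),x),w)),\qquad \Omega=\mathsf{ap}(\lambda z.\,G(z\,\mathsf a),G).$$
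In the first argument of the normal form of $\Omega$ we delete $\mathsf h$, rename $x$ to $z$, and project $\mathsf p$ to its first argument. This gives $\mathsf{ap}(\lambda z.\,\mathsf{ap}(\lambda z'.\,z(z'\mathsf a),z),G)$, which rewrites to $\Omega$.

A first-order embedding step replaces a symbol by a projection, and projections are the only pure combinators of first-order type. We allow pure combinators of any type, in the spirit of the computability closure [3]. We prove that this gives a decidable well-partial-order on the normal terms of a fixed type over finitely many symbols and free variables (Theorem 1). The embedding can be added, without losing termination, to systems oriented by core NCPO whose left-hand sides consist of symbols and unapplied variables (Theorem 2).

The main obstacle is that passing below a binder enlarges the set of free variables, so the minimal bad sequence argument of Nash-Williams [14] does not apply as it stands. We minimize over growing sets of variables and let variables introduced late imitate those introduced early. Whether they can do so depends on the order of the information that can be passed to them. We therefore minimize once for each order. This nesting is borrowed from the proof of Friedman's gap theorem [17].

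Section 2 fixes notation and Section 3 defines the embedding. Section 4 collects the tools for the main proof, which is given in Section 5. Section 6 treats simplification orders and NCPO, and Section 7 concludes. The proofs of the lemmas in Section 4 are in the appendix.

## 2 Preliminaries

Types are built from one base type $o$. Several base types are handled by identifying them, as is usual for first-order embedding. The *order* of a type is given by $\mathrm{ord}(o)=0$ and $\mathrm{ord}(T\to U)=\max(\mathrm{ord}(T)+1,\mathrm{ord}(U))$. The order of a term is that of its type. We write $[0]=o$ and $[j+1]=[j]\to o$.

Lambda terms are formed from typed variables, the function symbols of a signature $\mathcal F$, and two auxiliary symbols $\oplus:o\to o\to o$ and $\bot:o$. Function symbols have maximal arity, so their result type is $o$. A *combinator* is a closed term without symbols from $\mathcal F$.

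A term is *normal* if it is in η-long β-normal form, and $t{\downarrow}$ denotes the normal form of $t$. A *base term* is a normal term of type $o$. It has the shape $h(\bar s)$, where the *head* $h$ is a variable or a symbol and each argument is $\lambda\bar x.u$ for a base term $u$, its *body*.

The occurrences of base terms in a normal term are its *nodes*. The nodes of a base term $t$ other than $t$ itself are *proper*. The variables $\bar x$ above are *bound at* the node $h(\bar s)$, and $\mathrm{bd}(x)$ denotes this node. Bound variables are assumed to be distinct from each other and from the free ones.

By $\mathcal N_T(\mathcal F,X)$ we denote the set of normal terms of type $T$ which contain neither $\oplus$ nor $\bot$ and whose free variables are in $X$. An HRS $\mathcal R$ is a set of rules $\ell\to r$ of type $o$, where $\ell$ is headed by a symbol of $\mathcal F$ and contains the free variables of $r$. A step $\to_{\mathcal R}$ replaces a node $\ell\sigma{\downarrow}$ by $r\sigma{\downarrow}$.

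A partial order $\trianglelefteq$ is a *well-partial-order* if every infinite sequence $t_0,t_1,\dots$ has indices $n<m$ with $t_n\trianglelefteq t_m$. "Almost all" means all but finitely many.

## 3 The Beta-Eta-Normal Embedding

**Definition 1.** For normal terms we write $t\to_{\mathsf{emb}}t'$ if $t'$ results from $t$ by replacing

- a node $h(\bar s)$ by $(M\bar s){\downarrow}$, where $h$ is a symbol of $\mathcal F$ or a free or bound variable and $M$ is a combinator of the type of $h$, or
- a node $u_1\oplus u_2$ by $u_1$ or $u_2$.

The term $s$ is *embedded* in $t$, written $s\trianglelefteq t$, if $t\to_{\mathsf{emb}}^*s$.

If $h$ has order at most one, then $(M\bar s){\downarrow}$ is a $\oplus$-combination of $\bot$ and the arguments $\bar s$. So on first-order terms over $\mathcal F$ we obtain ordinary homeomorphic embedding. At higher orders a step may instantiate bound variables and increase the size of the term.

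**Example 2.** In Example 1 we have $t_n\trianglelefteq t_{n+1}$. Let $F=\lambda x_2.\,\mathsf g(x_1,x_2,u)$ be the second abstraction of $t_{n+1}$. The combinator $\lambda f.\,f(f\bot)$ and two projections give
$$\mathsf k(F)\to_{\mathsf{emb}}F(F\bot){\downarrow}\to_{\mathsf{emb}}u[x_2/F\bot]{\downarrow}\to_{\mathsf{emb}}u[x_2/x_1].$$

**Theorem 1.** *Let $\mathcal F$ be a finite signature, $X$ a finite set of variables and $T$ a type. Then $\trianglelefteq$ is a decidable well-partial-order on $\mathcal N_T(\mathcal F,X)$.*

The orders of $T$, of the symbols and of the variables are arbitrary, and the number of bound variables in a term is not restricted.

## 4 Ingredients of the Proof

The embedding treats symbols of $\mathcal F$ like free variables. In this section, the next one and the appendix we regard them as such. We first need a substitute for the size of a term.

**Definition 2.** Let $\gg$ be the least transitive relation on base terms such that $u_1\oplus u_2\gg u_i$, and $h(\bar s)\gg(M\bar s){\downarrow}$ whenever $h$ is a variable and all free variables of $M$ have smaller order than $h$.

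**Lemma 1.** *The relation $\gg$ is well-founded.*

Next we replace embedding sequences by inequalities in finite models. A finite lattice $L$ interprets $o$, and function types are interpreted by all monotone functions under the pointwise order. We read $\oplus$ as join and $\bot$ as the least element.

The values of the combinators of a type are closed under joins, so there is a greatest one. We extend the syntax by a constant $*$ of each type which denotes it. It plays a role similar to the marked symbols of iterative path orders [9]. Base terms never contain $*$. The following combinators approximate it, with types determined by the context:
$$*^0=\lambda\bar v.\,\bot,\qquad *^{k+1}=\lambda\bar v.\ \bot\oplus\bigoplus_i v_i\,(*^k\bar v)\cdots(*^k\bar v).$$

**Definition 3.** The *span* $\langle Z\rangle$ of a list $Z=Z_1,\dots,Z_n$ of terms is the term $*\,Z_1\cdots Z_n$, at whatever type is required. Thus $\langle Z\rangle\,\bar s=\langle Z,\bar s\rangle$. For $j\ge0$ we write $\langle Z\rangle_j$ for the span of type $[j]$, and $\langle Z\rangle_{-1}$ stands for the empty list.

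**Definition 4.** Admissible values and a preorder $\preccurlyeq$ on values are defined by induction on types. We put $a\preccurlyeq b$ if $a\bar v\le b\bar v$ in $L$ for all admissible $\bar v$. A value $v$ is *admissible* if it is pointwise above $*$ and $\bar a\preccurlyeq\bar b$ implies $v\bar a\le v\bar b$ in $L$.

For terms, $M\le N$ means that their values are related by $\preccurlyeq$ for every finite lattice and every assignment of admissible values to the variables. For lists, $Z\sqsubseteq S$ means that $M\le\langle S\rangle$ for every member $M$ of $Z$.

**Lemma 2.**

1. *In each finite lattice the values of $*^k$ increase and eventually equal the value of $*$, which is computable.*
2. *If $M$ is formed from members of $S$, fresh bound variables, $\oplus$, $\bot$ and $*$, then $M\sqsubseteq S$. If $Z\sqsubseteq S$ then $\langle Z\rangle\le\langle S\rangle$. Hence $\sqsubseteq$ is a preorder.*
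3. *Values of spans are admissible. If $M\le\langle S\rangle$ then the value of $M$ is even pointwise below that of $\langle S\rangle$.*
4. *Let $j\ge0$. If $M\sqsubseteq S$ and $\mathrm{ord}(M)\le j$ then $M\sqsubseteq\langle S\rangle_j$. If all members of $Z$ have order less than $j$, then $\langle S,Z\rangle\le\langle\langle S\rangle_j,Z\rangle$ at type $o$.*

So $\langle S\rangle_j$ represents everything of order at most $j$ that can be built from $S$. We mostly use Lemma 2 without mention.

Except in Section 6, a *substitution* maps each variable to a variable or a span. By part 3, $\le$ is closed under substitutions, and $M\theta$ grows if some $\theta(x)$ is replaced by a span above it. Moreover, $\le$ is preserved by abstraction and in the arguments of variables, spans and $\oplus$.

For a base term $t=h(\bar s)$ let $A(t)=\bar s$. Let $A(t,\theta)$ be the list $\bar s\theta$, preceded by $Z$ if $\theta(h)=\langle Z\rangle$. Then
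$$\langle A(t,\theta)\rangle\le t\theta,\tag{1}$$
with equality if $\theta(h)$ is a span.

**Lemma 3.** *Let $s$ and $t$ be base terms and let $M$ be a term of type $o$ which may contain $*$.*

1. *If $s$ contains neither $\oplus$ nor $\bot$, then $s\trianglelefteq t$ is equivalent to $s\le t$, and this is decidable.*
2. *If $s\le M$, this remains true when occurrences of $*$ in $M$ are replaced by terms $*^k$ with all $k$ sufficiently large.*
3. *Let $\pi$ map variables to variables. If $s\le M\pi$, then $s^\circ\le M$ for a base term $s^\circ$ with $s^\circ\pi=s$.*

The next notion measures how much of the value of a variable can be recovered from the arguments of a term.

**Definition 5.** A variable $z$ is *$j$-open* in a base term $t$ if $\langle Z\rangle_j\sqsubseteq A(t,\theta)$ whenever $\theta(z)=\langle Z\rangle$. The *degree* $\deg_t(z)$ is the greatest $j$ with $-1\le j\le\mathrm{ord}(z)$ such that $z$ is $j$-open in $t$.

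A $j$-open variable is also $j'$-open for $j'<j$. If $z$ is the head of $t$, then $\deg_t(z)=\mathrm{ord}(z)$.

**Example 3.** The variable $y:o\to o$ has degree 1 in $\mathsf k(\lambda x.\,y(x))$. It has degree 0 in $\mathsf k(\lambda x.\,\mathsf c(x,y(\mathsf a)))$, where no input can be passed to it.

The following lemma is the technical core. Free variables can be removed from a term and then restored from a copy of its arguments, and this needs information only up to their degree.

**Lemma 4.** *Let $t$ be a base term. Let $t'$ result from $t$ by replacing some occurrences of free variables $y$, all at proper nodes, by $\langle\langle A(t)\rangle_{\deg_t(y)}\rangle$. Then $t\le t'$.*

Finally we generalize the relation between a term and the body of one of its arguments.

**Definition 6.** Let $s,t$ be base terms. Let $c$ assign integers $\ge-1$ to finitely many variables which are not free in $t$. We write $s\prec_c t$ if
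$$s\theta\le\langle A(t)\theta,Z\rangle$$
for every list $Z$ and every $\theta$ with $\theta(z)=\langle\langle Z\rangle_{c(z)}\rangle$ for all $z\in\mathrm{dom}(c)$. This comparison *carries* $l$ if $l=-1$ or some $z\in\mathrm{dom}(c)$ satisfies $\min(c(z),\deg_s(z))\ge l$.

Note that $s\prec_c t$ is preserved when values of $c$ are decreased.

**Lemma 5.** *Suppose that $s\prec_c t$ carries $l$.*

1. *Let $r\prec_{c'}s$, where all values of $c'$ are at most $l$ and no variable of $\mathrm{dom}(c')$ is in $\mathrm{dom}(c)$ or free in $t$. Then $r\prec_{c\cup c'}t$.*
2. *If $y\notin\mathrm{dom}(c)$ then $\min(\deg_s(y),l+1)\le\deg_t(y)$.*

## 5 Proof of the Tree Theorem

Fix a number $D$ and a finite set $\mathcal T$ of types of order at most $D$ which is closed under taking argument types and contains $[0],\dots,[D]$. Since the set of variables will grow, a sequence has to record how the variables of its terms are compared.

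**Definition 7.** A *sequence* consists of

- an infinite index set $N\subseteq\mathbb N$,
- for each $n\in N$ a base term $t_n$ and a finite set $X_n$ of variables with types in $\mathcal T$ which contains the free variables of $t_n$,
- for all $n<m$ in $N$ a substitution $\theta_{nm}$ on $X_m$ whose values have their free variables in $X_n$.

It must satisfy the following condition.

> (C) For every infinite $N'\subseteq N$ and every choice of $x_n\in X_n$ for $n\in N'$, there are $n<m$ in $N'$ such that $x_n$ and $x_m$ have the same type and $\theta_{nm}(x_m)$ is $x_n$ or a span $\langle\dots,x_n,\dots\rangle$.

The sequence is *bad* if $t_n\not\le t_m\theta_{nm}$ for all $n<m$. A *subsequence* is a restriction to an infinite subset of $N$.

**Definition 8.** A sequence $\beta=(s_n,X_n',\theta'_{nm})$ *extends* $\alpha=(t_n,X_n,\theta_{nm})$ if its indices are indices of $\alpha$, $t_n\gg s_n$, $X_n\subseteq X'_n$, and $\theta'_{nm}$ agrees with $\theta_{nm}$ on $X_m$. The variables in $X'_n\setminus X_n$ are *new*.

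Let $c_n$ assign to each new variable its degree in $s_n$. We call such a $\beta$ a *descendant of level $l$* of $\alpha$ if, for all $n$, we have $s_n\prec_{c_n}t_n$ and the maximum of $c_n$ is $l$. Here the empty maximum is $-1$.

If $\beta$ is a descendant of $\alpha$ and $\gamma$ is one of $\beta$, both of level $l$, then $\gamma$ is a descendant of $\alpha$ of level $l$. Indeed, Lemma 5(2) shows that the degrees of the new variables of $\beta$ do not grow in $\gamma$, and Lemma 5(1) does the rest.

**Definition 9.** A sequence is *$(-2)$-minimal* if it is bad. For $i\ge-1$ it is *$i$-minimal* if it is $(i-1)$-minimal and has no $(i-1)$-minimal descendant of level $i$.

Minimality passes to subsequences. We will prove the following statement by induction on $i$, for $-1\le i\le D$.

> $P(i)$: Every $(i-1)$-minimal sequence is $i$-minimal or has an $i$-minimal descendant of level $i$.

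**Lemma 6.** *Let $k\ge-1$, assume $P(j)$ for $-1\le j<k$, and let $\alpha$ be $k$-minimal with terms $t_n$. Then $\alpha$ has no bad extension $\beta$ whose new variables have order at most $k$ and whose terms satisfy $s_n\prec_c t_n$, where $c$ maps each new variable to its order.*

*Proof.* Suppose that $\beta$ exists. For $j=-2,\dots,k-1$ we construct a $j$-minimal extension $\beta_j$ of $\alpha$ whose terms are $\prec_c t_n$. Here $c(z)=\mathrm{ord}(z)$ for the new variables of $\beta$, and $\deg(z)\le c(z)\le j$ for all other new variables. We start with $\beta_{-2}=\beta$.

After passing to a subsequence, $\beta_j$ is a descendant of $\alpha$ of some level $l\le k$. It is not $(l-1)$-minimal, since $\alpha$ is $l$-minimal. Hence $l\ge j+2$. For $j=k-1$ this is the desired contradiction.

For $j<k-1$ we apply $P(j+1)$. If $\beta_j$ is $(j+1)$-minimal we keep it. Otherwise let $\beta_{j+1}$ be a $(j+1)$-minimal descendant of $\beta_j$ of level $j+1$. The comparisons between $\beta_j$ and $\alpha$ carry $l>j+1$, so Lemma 5(1) gives the required comparisons for $\beta_{j+1}$. By Lemma 5(2), degrees which were at most $j$ have not grown. ∎

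For a base term $t$ put $H_i(t)=\langle A(t)\rangle_i$, and let $H_i^k(t)$ be the same term with $*^k$ in place of $*$. For $i=-1$ both are the empty list. If $j\le i$ then $\langle A(t)\rangle_j\sqsubseteq\langle H_i(t)\rangle_j$. So for variables of degree at most $i$, Lemma 4 also holds with $H_i(t)$ in place of $A(t)$.

A sequence is *$i$-saturated* if the head of every $t_n$ has order greater than $i$ and, for all $n$ and $k$,
$$H_i^k(t_n)\sqsubseteq A(t_m)\theta_{nm}\tag{2}$$
holds for almost all $m$. Every sequence is $(-1)$-saturated.

**Lemma 7.** *Let $i\ge0$, assume $P(j)$ for $-1\le j<i-1$, and let $\alpha$ be $(i-1)$-minimal.*

1. *Almost all terms of $\alpha$ have a head of order at least $i+2$.*
2. *If $i\le D$ then $\alpha$ has an $i$-saturated subsequence.*

*Proof.* (1) Otherwise we pass to a subsequence whose heads $h_n$ have a common type of order at most $i+1$. No term is $\bot$, by badness. By (C) and Ramsey's theorem we may assume that either all heads are $\oplus$, or $\theta_{nm}(h_m)$ is $h_n$ or a span containing $h_n$ for all $n<m$.

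Since $t_n\not\le t_m\theta_{nm}$, the comparison fails in some argument position. By Ramsey's theorem we may assume that it is always the same position. Let $\lambda\bar x_n.u_n$ be this argument of $t_n$, with $\bar x_n$ outside $X_n$. Add $\bar x_n$ to $X_n$ and extend $\theta_{nm}$ by $\bar x_m\mapsto\bar x_n$. The bodies $u_n$ then form a bad extension of $\alpha$ whose new variables have order at most $i-1$. By Lemma 2(2) they satisfy $u_n\prec_c t_n$ for every $c$ on $\bar x_n$. This contradicts Lemma 6.

(2) We may assume that all heads have order at least $i+2$. By a diagonal argument we pass to a subsequence in which, for each pair $(n,k)$, condition (2) holds for almost all $m$ or for only finitely many $m$.

Suppose that infinitely many $n$ have some $k(n)$ of the second kind. Then on a subsequence, condition (2) fails with $k=k(n)$ for all $n<m$. Let $s_n=(H_i^{k(n)}(t_n)\,w_n){\downarrow}$ for a new variable $w_n$ of type $[i-1]$, which is omitted if $i=0$. Extend $\theta_{nm}$ to $\theta'_{nm}$ by $w_m\mapsto w_n$. This is an extension of $\alpha$ with $s_n\prec_c t_n$ for every $c$. It is bad, because $s_n\le s_m\theta'_{nm}\le\langle A(t_m)\theta_{nm},w_n\rangle$ would give condition (2). This contradicts Lemma 6. So it suffices to drop finitely many indices. ∎

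**Lemma 8.** *The statement $P(i)$ holds for $-1\le i\le D$.*

*Proof.* We use induction on $i$, so Lemma 7 is available up to $i$. Let $C(\beta)$ be the set of $(i-1)$-minimal descendants of level $i$ of $\beta$. Suppose that $\alpha$ is $(i-1)$-minimal and that neither $\alpha$ nor any member of $C(\alpha)$ is $i$-minimal. Then $C(\beta)$ is nonempty for $\beta=\alpha$ and for every $\beta\in C(\alpha)$. We reach a contradiction by constructing an $i$-minimal descendant $\delta$ of $\alpha$ of level $i$.

*Step 1: a chain of sequences.* Put $\alpha_0=\alpha$ and $n_0=-1$. For $r\ge1$ consider the $i$-saturated members of $C(\alpha_{r-1})$ whose indices exceed $n_{r-1}$. They exist by Lemma 7. By Lemma 1 we can choose one, $\alpha_r$, whose first term is $\gg$-minimal among their first terms. Call this term $d_r$ and its index $n_r$.

We write $\alpha_r=(t^r_n,X^r_n,\theta^r_{nm})$. For $r<r'$ the sequence $\alpha_{r'}$ is a descendant of $\alpha_r$ of level $i$. A variable in $X^{r'}_{n_{r'}}\setminus X^r_{n_{r'}}$ is called *$r$-new*.

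*Step 2: the diagonal.* The sequence $\delta$ has the indices $n_r$, the terms $d_r$ and the sets $X^r_{n_r}$ for $r\ge1$. For $r<r'$ abbreviate $t=t^r_{n_{r'}}$ and $\theta=\theta^r_{n_rn_{r'}}$. Let $k(r,r')$ be the greatest $k\le r'$ with
$$H_i^k(d_r)\sqsubseteq A(t)\theta.\tag{3}$$
It exists because $k=0$ qualifies. By saturation it tends to infinity with $r'$.

Let $Y_{r,j}$ list the $0$-new variables of $X^r_{n_r}$ whose degree in $d_r$ is at most $j$. The substitution $\vartheta_{rr'}$ of $\delta$ extends $\theta$ by mapping every $r$-new variable $z$ to
$$\big\langle\,\langle H_i^{k(r,r')}(d_r)\rangle_j,\ Y_{r,j}\,\big\rangle,\qquad\text{where } j=\deg_{d_{r'}}(z).\tag{4}$$

We check (C) for a choice of variables $z_r$. If for some $r$ infinitely many $z_{r'}$ are not $r$-new, then (C) for $\alpha_r$ applies. Otherwise there are $r<r'$ such that $z_r$ is $0$-new, $z_{r'}$ is $r$-new, and the two have the same type and degree. Then $z_r$ is listed in (4).

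*Step 3: badness.* Fix $r$ and suppose $d_r\le d_{r'}\vartheta_{rr'}$. Put $H=H_i^{k(r,r')}(d_r)$. In the lists $Y_{r,j}$ in (4), replace each variable $y$ by a fresh copy $y'$, and call the resulting substitution $\vartheta^\circ$. By Lemma 3(3) we have $d^\circ\le d_{r'}\vartheta^\circ$, where $d^\circ$ is $d_r$ with some occurrences of $0$-new variables primed. The head of $d_r$ is not among them, since its degree exceeds $i$.

Now substitute $\langle\langle H\rangle_{\deg_{d_r}(y)}\rangle$ for each $y'$. By Lemmas 4 and 3(2), the left-hand side is then above $d_r$ if $k(r,r')$ is large enough. The bound depends only on $r$, as there are finitely many possible terms $d^\circ$. On the right-hand side, the value of each $r$-new variable of degree $j$ is then below $\langle\langle H\rangle_j\rangle$. Since $\alpha_{r'}$ is a descendant of $\alpha_r$, Definition 6, (3) and (1) give
$$d_r\le\langle A(t)\theta,H\rangle\le t\theta.$$
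This contradicts the badness of $\alpha_r$.

So for each $r$ we have $d_r\not\le d_{r'}\vartheta_{rr'}$ for almost all $r'$, and we replace $\delta$ by a bad subsequence. For every $r\ge0$, the part of $\delta$ after the index $n_r$ is a descendant of $\alpha_r$ of level $i$.

*Step 4: minimality.* If $\delta$ is not $i$-minimal, it has an $(l-1)$-minimal descendant $\gamma$ of some level $l\le i$. By Lemma 7 we may assume that $\gamma$ is $l$-saturated. Let $e_r$ be its term with index $n_r$. There are three cases.

(a) Let $l=i$, and let $n_r$ be the first index of $\gamma$. Then $\gamma\in C(\alpha_{r-1})$ was a candidate for $\alpha_r$. Since $d_r\gg e_r$, this contradicts the choice of $d_r$.

(b) Let $l<i$, and suppose that for some $r$ there are infinitely many $r'$ such that all $r$-new variables have degree at most $l$ in $e_{r'}$. By Lemma 5(2) these degrees are bounded by the degrees in $d_{r'}$. By Lemma 5(1) a subsequence of $\gamma$ is therefore a descendant of $\alpha_r$ of level $l$. This contradicts the $(i-1)$-minimality of $\alpha_r$.

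(c) In the remaining case $l<i$, and we fix an index $n_r$ of $\gamma$. The head of $e_r$ is not a new variable of $\gamma$, because its degree exceeds $l$. Apply Lemma 4 to all occurrences of new variables in $e_r$, then Definition 6 with $Z=H_l(e_r)$, and then Lemma 2(4). This yields
$$e_r\le\langle A(d_r),H_l(e_r)\rangle\le\big\langle\langle H_i(d_r)\rangle_{l+1},H_l(e_r)\big\rangle.$$
By Lemma 3(2) there is a $k$ with
$$e_r\le\big\langle\langle H^k_i(d_r)\rangle_{l+1},H^k_l(e_r)\big\rangle.\tag{5}$$

Take a sufficiently large $r'$ and let $\zeta$ be the substitution of $\gamma$ for the indices $n_r$ and $n_{r'}$. Since case (b) does not apply, some $r$-new variable $z$ has degree greater than $l$ in $e_{r'}$. By Lemma 5(2) its degree in $d_{r'}$ is also greater than $l$. As $\zeta(z)$ is the span (4) and $k(r,r')\ge k$, we get $\langle H_i^k(d_r)\rangle_{l+1}\sqsubseteq A(e_{r'},\zeta)$. Saturation gives $H_l^k(e_r)\sqsubseteq A(e_{r'},\zeta)$. Now (5) and (1) imply $e_r\le e_{r'}\zeta$, although $\gamma$ is bad. ∎

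*Proof (of Theorem 1).* Opening the leading abstractions with a fixed list of fresh variables reduces the theorem to $T=o$. Decidability is Lemma 3(1). Antisymmetry holds because $\to_{\mathsf{emb}}$ terminates. This is the case $\mathcal R=\varnothing$ of Theorem 2 below, whose proof does not use the present theorem.

Suppose that $t_n\not\trianglelefteq t_m$ for all $n<m$. Choose $D$ and $\mathcal T$ so that they cover the types of $\mathcal F\cup X$. With $X_n=\mathcal F\cup X$ and identity substitutions we obtain a sequence, which is bad by Lemma 3(1). Applying $P(-1),\dots,P(D)$ in turn gives a $D$-minimal sequence. By Lemma 7(1) almost all of its terms have a head of order at least $D+3$. There is no such head. ∎

## 6 Simple Termination

**Definition 10.** A *higher-order simplification order* is a transitive and irreflexive relation on normal terms, possibly containing $\oplus$ and $\bot$, which includes $\to_{\mathsf{emb}}$. An HRS $\mathcal R$ is *simply terminating* if $\to_{\mathcal R}$ is included in such an order.

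For an order $>$ which is closed under contexts it suffices to check $h(\bar s)>(M\bar s){\downarrow}$ and $u_1\oplus u_2>u_i$. This is the higher-order form of the subterm property. In contrast to the reduction orders of [15], well-foundedness is not part of the definition and no second order on non-normal terms is needed.

**Corollary 1.** *Let $\mathcal F$ and $X$ be finite.*

1. *Every higher-order simplification order is well-founded on $\mathcal N_T(\mathcal F,X)$.*
2. *Let $\mathcal R$ be an HRS over $\mathcal F$ whose steps introduce no free variables, as is the case if its left-hand sides are patterns. Every infinite rewrite sequence of terms over $\mathcal F$ contains a term which is embedded in a later one. If $\mathcal R$ is simply terminating, there is no such sequence.*
3. *Every subset of $\mathcal N_T(\mathcal F,X)$ which is upward closed under $\trianglelefteq$ is decidable.*

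*Proof.* By Theorem 1, an infinite sequence in $\mathcal N_T(\mathcal F,X)$ has $t_n\trianglelefteq t_m$ for some $n<m$. In a simplification order this excludes $t_n>t_m$, which proves (1) and (2). An upward closed set has finitely many minimal elements, which proves (3). ∎

It remains to show that our embedding avoids the second problem of Example 1. A term is *algebraic* if it is built from function symbols and unapplied free variables of any type. *Core NCPO* is the order of [15, Fig. 1] with all symbols big and without basic, accessible and structurally smaller subterms. As in [15], rules are written in η-short form when they are compared.

We use the following result of Blanqui, Jouannaud and Rubio [5]. For a well-founded precedence and an admissible type order, core CPO with its type check is well-founded, closed under contexts and substitutions, and contains β-reduction. We denote it by $>_{\mathsf{cpo}}$. Its six rules for a left-hand side $f(\bar t)$ coincide with the rules $\langle\mathcal F_{\mathsf b}{\rhd}\rangle$, $\langle\mathcal F_{\mathsf b}{=}\rangle$, $\langle\mathcal F_{\mathsf b}{\succ}\rangle$, $\langle\mathcal F_{\mathsf b}@\rangle$, $\langle\mathcal F_{\mathsf b}\lambda\rangle$ and $\langle\mathcal F_{\mathsf b}\mathcal V\rangle$ of core NCPO.

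**Theorem 2.** *Let $\mathcal R$ be an HRS over a finite signature whose left-hand sides are algebraic and whose rules are oriented by core NCPO. Then $\to_{\mathcal R}\cup\to_{\mathsf{emb}}$ terminates. In particular, $\mathcal R$ is simply terminating.*

*Proof.* For every type $U$ we add an auxiliary symbol $\mathsf w_U$ of arity one with argument and result type $U$. We extend the precedence so that the symbols of $\mathcal F$ are above all $\mathsf w_U$, the $\mathsf w_U$ are compared by $\mathrm{ord}(U)$, and $\oplus$ and $\bot$ are below all of these. Let $t^+$ result from a lambda term $t$ by replacing every occurrence of a variable $x$ by $\mathsf w(x)$.

Since $\mathsf w(N)>_{\mathsf{cpo}}N$, a step $t\to_\beta t'$ implies $t^+>^+_{\mathsf{cpo}}t'^+$. It suffices to prove the same implication for $\to_{\mathsf{emb}}$ and $\to_{\mathcal R}$, and we may assume that the step takes place at the root.

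Let $M$ be a normal combinator. Its variables have smaller order than $M$. Hence the six rules give $f(\bar s^+)>_{\mathsf{cpo}}M^+\bar s^+$ and $\mathsf w(x)>_{\mathsf{cpo}}M^+$ for $f\in\mathcal F$ and variables $x$ of the type of $M$. Moreover, $M\bar s$ β-reduces to $(M\bar s){\downarrow}$, and $u_1\oplus u_2>_{\mathsf{cpo}}u_i$. This settles $\to_{\mathsf{emb}}$.

Now let $\ell\to r$ be a rule. Let $r'$ and $r''$ result from $r$ by replacing every occurrence of a bound variable $y$ by $y{\downarrow}$ and by $(y{\downarrow})^+$, respectively. Every left-hand side in the derivation of $\ell>r$ is a subterm of $\ell$. So only the six rules occur, and occurrences of bound variables of $r$ are handled by $\langle\mathcal F_{\mathsf b}\mathcal V\rangle$. Whenever this rule compares $f(\bar t)$ with $y$, the six rules also compare $f(\bar t)$ with $(y{\downarrow})^+$. Hence $\ell>_{\mathsf{cpo}}r''$.

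If $\sigma$ maps the variables of $\ell$ to normal terms, then $\ell\sigma$ is normal and
$$(\ell\sigma)^+=\ell\sigma^+>_{\mathsf{cpo}}r''\sigma^+=(r'\sigma)^+.$$
All variables in $r'\sigma$ are fully applied, so it β-reduces to $r\sigma{\downarrow}$. This settles $\to_{\mathcal R}$.

Finally, the transitive closure of $\to_{\mathcal R}\cup\to_{\mathsf{emb}}$ is a simplification order containing $\to_{\mathcal R}$. ∎

**Example 4.** The recursor of Gödel's T at any type is given by
$$\mathsf{rec}(\mathsf 0,U,V,\bar Y)\to U\,\bar Y,\qquad \mathsf{rec}(\mathsf s(X),U,V,\bar Y)\to V\,X\,(\lambda\bar y.\,\mathsf{rec}(X,U,V,\bar y))\,\bar Y.$$
Core NCPO orients both rules with lexicographic status. So every finite set of recursors is simply terminating, also together with the rule for $\mathsf{ap}$ from Example 1.

## 7 Conclusion

Replacing projections by combinators extends Kruskal's theorem and Dershowitz's theorem to βη-normal terms of arbitrary order over finitely many symbols and free variables. The resulting embedding is decidable, and it is compatible with primitive recursion at all finite types.

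Theorem 2 relies on the well-foundedness of CPO, so it is not a new termination proof for Gödel's T. It does not cover abstractions or applied variables in left-hand sides, accessible subterms, or small symbols. Which of these features preserve simple termination is left open. We have also not determined the complexity of deciding $\trianglelefteq$ or its maximal order type. The form of the proof suggests a comparison with Friedman's gap theorem.

## A Scopes

The proof of Lemma 4 needs a syntactic lower bound on degrees. The sets $\mathrm{Sc}_0$ below are a form of the extended scopes of [7]. We need one such notion for each order.

**Definition 11.** For a base term $e$ let $\mathrm{Sc}_{-1}(e)$ be the set of its proper nodes. Let $i\ge0$.

- A variable is *$i$-exposed* in $e$ if it is free in $e$, has order at least $i$, and is the head of $e$ or of a node in $\mathrm{Sc}_{i-1}(e)$.
- $\mathrm{Sc}_i(e)$ is the least set of proper nodes of $e$ which contains $u$ whenever a variable that is $i$-exposed in $u$ is bound at $e$ or at a node of $\mathrm{Sc}_i(e)$.

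These sets do not depend on the names of the free variables of $e$.

**Lemma 9.** *Let $t$ be a base term and $e$ a node of $t$.*

1. *$\mathrm{Sc}_{i+1}(e)\subseteq\mathrm{Sc}_i(e)$. If $u\in\mathrm{Sc}_i(e)$ and $e\in\mathrm{Sc}_i(t)$ then $u\in\mathrm{Sc}_i(t)$.*
2. *If $i\ge0$, $e\ne t$ and $u\in\mathrm{Sc}_{i-1}(e)\cap\mathrm{Sc}_i(t)$, then $e\in\mathrm{Sc}_i(t)$.*
3. *If $\mathrm{Sc}_i(e)\neq\varnothing$ then the head of $e$ has order at least $i+2$. If the head of $u\in\mathrm{Sc}_i(e)$ is a free variable of $e$, then it is $(i+1)$-exposed in $e$.*

*Proof.* (1) The first claim follows by induction on $i$, the second by induction on the definition of $\mathrm{Sc}_i(e)$.

(2) We use induction on $i$ and then on the depth of $u$. Some variable $z$ is $i$-exposed in $u$ and has $b=\mathrm{bd}(z)\in\mathrm{Sc}_i(t)\cup\{t\}$. If $b=e$ we are done. If $b$ is above $e$, then $z$ is $i$-exposed in $e$ by (1), and we are done as well. Otherwise $b$ lies strictly between $e$ and $u$, and $u\in\mathrm{Sc}_i(b)$. Then $b\in\mathrm{Sc}_{i-1}(e)$, trivially for $i=0$ and by the outer induction hypothesis for $i>0$. The inner induction hypothesis applies to $b$.

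(3) Both claims are clear for $i=-1$, so let $i\ge0$. If $\mathrm{Sc}_i(e)$ is nonempty, a variable of order at least $i$ is bound at $e$. This gives the first claim. In the second claim, the variable witnessing $u\in\mathrm{Sc}_i(e)$ is not the head of $u$. So $\mathrm{Sc}_{i-1}(u)\ne\varnothing$, and the head of $u$ has order at least $i+1$. ∎

**Lemma 10.** *Let $t$ be a base term.*

1. *Every variable which is $i$-exposed in $t$ is $i$-open in $t$.*
2. *Let $\theta$ be a substitution on the free variables of $t$, let $P$ be a list, and put $K=(A(t,\theta),P)$. Then $\theta$ has an extension $\theta'$ which maps the bound variables of $t$ to spans and satisfies $u\theta'\le\langle K\rangle$ for every proper node $u$. Moreover, if $\mathrm{bd}(z)\in\mathrm{Sc}_i(t)\cup\{t\}$ and $\theta'(z)=\langle Z\rangle$, then $\langle K\rangle_i\sqsubseteq Z$.*

*Proof.* Define $\theta'$ from the root downwards. Variables bound at $t$ are mapped to $\langle K\rangle$, and those bound at a proper node $u$ to $\langle A(u,\theta')\rangle$. If $u'$ is the body of an argument of a proper node $u$, then $u'\theta'\le\langle A(u,\theta')\rangle\le u\theta'$. If it is the body of an argument of $t$, then $u'\theta'\le\langle K\rangle$. So $u\theta'\le\langle K\rangle$ for all proper nodes.

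The rest of part 2 follows from
$$\langle K\rangle_i\sqsubseteq A(u,\theta')\quad\text{for all }u\in\mathrm{Sc}_i(t).\tag{6}$$
We prove (6) together with part 1 by induction on $i$, for all $t$ at once. For $i=-1$, (6) is trivial.

Let $z$ be $i$-exposed in $t$ and $\theta(z)=\langle Z\rangle$. If $z$ is the head of $t$, then $Z$ is part of $A(t,\theta)$. Otherwise $z$ is the head of some $u\in\mathrm{Sc}_{i-1}(t)$. Let $P$ consist of a fresh variable of type $[i-1]$, or be empty if $i=0$. The list $A(u,\theta')$ contains $Z$, and $P\sqsubseteq A(u,\theta')$ by (6) for $i-1$. Hence $\langle Z,P\rangle\le u\theta'\le\langle A(t,\theta),P\rangle$, which says $\langle Z\rangle_i\sqsubseteq A(t,\theta)$.

Now (6) for $i$ follows by induction on the definition of $\mathrm{Sc}_i(t)$. The variable witnessing $u\in\mathrm{Sc}_i(t)$ is $i$-open in $u$, and it is mapped to a span $\langle Z\rangle$ with $\langle K\rangle_i\sqsubseteq Z$. So $\langle K\rangle_i\sqsubseteq\langle Z\rangle_i\sqsubseteq A(u,\theta')$. ∎

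## B Remaining Proofs

*Proof (of Lemma 1).* We use Tait's method [18] on βη-equivalence classes. A term of type $o$ is computable if its normal form starts no infinite $\gg$-chain. A term of function type is computable if it maps computable terms to computable terms. By the usual induction, a term is computable if its constants and free variables are.

Clearly $\bot$ and $\oplus$ are computable. We show by induction on its order that every variable $h$ is computable. If $\bar s$ are computable and the free variables of $M$ have smaller order than $h$, then $M\bar s$ is computable. Hence so is $h\,\bar s$. Thus all terms are computable. ∎

*Proof (of Lemma 2).* (1) The values of $*^k$ increase, by induction on $k$. By induction on a base term $u$ with free variables among $\bar v$, the combinator $\lambda\bar v.u$ is pointwise below some $*^k$. As the model is finite at each type, $*$ is reached.

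The value of $*^k\bar a$ at type $o$ depends only on the set of the values $\bar a$. To compute $*$ at a given type, only values of its finitely many iterated argument types matter. Stage $k+1$ on the finitely many sets of such values is determined by stage $k$. So we iterate until two consecutive stages agree.

(2), (3) We first argue with values and the pointwise order. A value formed from $S$ as in part 2 is the value of a combinator applied to $S$, so it is below $\langle S\rangle$. If all members of $Z$ are below $\langle S\rangle$, then $\langle Z\rangle\le\langle\langle S\rangle,\dots,\langle S\rangle\rangle\le\langle S\rangle$.

Next we show by induction on the type that spans are admissible and that $a\preccurlyeq b$ implies $a\le\langle b\rangle$ pointwise. The second claim follows from
$$a\,\bar v\le a\langle\bar v\rangle\cdots\langle\bar v\rangle\le b\langle\bar v\rangle\cdots\langle\bar v\rangle\le\langle b,\bar v\rangle.$$
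For the first, $\langle Z\rangle$ is above $*$. Also $\bar a\preccurlyeq\bar b$ gives $a_i\le\langle b_i\rangle$ and hence $\langle Z,\bar a\rangle\le\langle Z,\bar b\rangle$. In particular $a\preccurlyeq\langle S\rangle$ implies $a\le\langle\langle S\rangle\rangle\le\langle S\rangle$ pointwise. Both parts follow.

(4) We use induction on $j$ and begin with the second claim. For $j=0$ the list $Z$ is empty and the claim is clear. For $j>0$, the first claim for $j-1$ gives
$$\langle S,Z\rangle\le\langle S,\langle Z\rangle_{j-1}\rangle=\langle S\rangle_j\,\langle Z\rangle_{j-1}\le\langle\langle S\rangle_j,Z\rangle.$$
The first claim for $j$ follows from $M\bar x\le\langle S,\bar x\rangle\le\langle\langle S\rangle_j,\bar x\rangle$ with fresh $\bar x$. ∎

*Proof (of Lemma 3).* Let $\rightsquigarrow$ extend $\to_{\mathsf{emb}}$ by steps which replace a node $u$ by $u\oplus u$ or by $\bot$. Admissible values are above all combinators, so $t\rightsquigarrow^*s$ implies $s\le t$.

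For the converse we build a finite model from $s$, as is done for recognizing a single lambda term [16]. Let $L$ be the lattice of all sets of variable-headed nodes of $s$. For nodes of $s$ put $|\bot|=\varnothing$ and $|u_1\oplus u_2|=|u_1|\cup|u_2|$, and put $|u|=\{u\}$ otherwise. Define an assignment $\rho$ by induction on types:
$$\rho(h)\,\bar a=*\,\bar a\ \cup\ \{\text{nodes }h(\lambda\bar x_1.u_1,\dots,\lambda\bar x_n.u_n)\text{ of }s\ :\ |u_i|\subseteq a_i\,\rho(\bar x_i)\text{ for all }i\}.$$
All $\rho(h)$ are admissible, by induction on types. Writing $[\![\cdot]\!]$ for values under $\rho$, we have $|e|\subseteq[\![e]\!]$ for every node $e$ of $s$, by induction on $e$.

We claim that $|e|\subseteq[\![t]\!]$ implies $t\rightsquigarrow^*e$, provided no variable bound in $e$ is free in the base term $t$. We use induction on $e$ and then on $t$ with respect to $\gg$. If $e$ is $\bot$ or a $\oplus$-node, we use the additional steps and the induction hypothesis. Otherwise $e\in[\![t]\!]$, so $t\ne\bot$, and there are three cases.

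- If $t=t_1\oplus t_2$, we project to a summand whose value contains $e$.
- If $t=h(\bar t)$ and $e\in*\,[\![\bar t]\!]$, we step to $(*^k\bar t){\downarrow}$ for a large $k$. This term is smaller in $\gg$ and its value contains $e$.
- Otherwise $t=h(\bar t)$ and $e=h(\lambda\bar x_1.u_1,\dots,\lambda\bar x_n.u_n)$ with $|u_i|\subseteq[\![t_i\bar x_i]\!]$. We have $t_i=\lambda\bar x_i.(t_i\bar x_i){\downarrow}$, and the induction hypothesis applies to each $u_i$.

Thus $s\le t$, $|s|\subseteq[\![t]\!]$ and $t\rightsquigarrow^*s$ are equivalent. The additional steps are not used if $s$ contains neither $\oplus$ nor $\bot$, and $[\![t]\!]$ is computable by Lemma 2(1). This proves part 1.

If $s\le M$ then $|s|\subseteq[\![M]\!]$. For large $k$, replacing every $*$ in $M$ by $*^k$ does not change this value. So the normal form $t$ of the result satisfies $s\le t$. Enlarging some $*^k$ to a later approximation or to $*$ only increases values, which proves part 2.

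For part 3, we obtain in the same way a base term $t\le M$ with $t\pi\rightsquigarrow^*s$. The steps do not depend on the names of free variables. So they lift to $t\rightsquigarrow^*s^\circ$ with $s^\circ\pi=s$, and $s^\circ\le t\le M$. ∎

*Proof (of Lemma 4).* We prove a stronger claim for terms $t$ in which every free variable occurs once. For a free variable $y$ at a proper node, let $\mathrm{lv}(y)$ be the greatest $i$ such that $y$ is $i$-exposed in $t$. By Lemma 9, the node of $y$ is in $\mathrm{Sc}_i(t)$ if and only if $i<\mathrm{lv}(y)$.

*Claim.* Let $q\ge0$. Let $E$ be the set of such variables with $\mathrm{lv}(y)>q$, and let $\varepsilon$ map them to the empty span $\langle\,\rangle$. Let $Y$ be a set of such variables with $\mathrm{lv}(y)\le q$, and let $\theta_Y$ map each $y\in Y$ to $\langle\langle A(t,\varepsilon)\rangle_{\mathrm{lv}(y)}\rangle$. Then $t\le t\theta_Y$.

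The lemma follows by renaming the occurrences of free variables apart, taking $q$ so large that $E$ is empty, and renaming back. Here we use that $\mathrm{lv}$ is bounded by the degree, by Lemma 10(1).

We prove the claim by induction on the size of $t$ and then on $|Y|$. The case $Y=\varnothing$ is trivial.

Let $|Y|\ge2$ and $y\in Y$. We know $t\le t\theta_{\{y\}}$. On the right-hand side, prime those occurrences of the other variables of $Y$ which lie outside $\theta_{\{y\}}(y)$. By Lemma 3(3), the result is above a copy of $t$ in which some set $Y^\circ\subseteq Y\setminus\{y\}$ is primed. Substituting $\theta_Y(z)$ for each $z'$ gives $t\theta_{Y^\circ}\le t\theta_Y$. By induction $t\le t\theta_{Y^\circ}$.

It remains to treat $Y=\{y\}$. Put $\theta=\theta_Y$ and $p=\mathrm{lv}(y)-1$, so $p<q$.

*The node to be restored.* Let $u_y$ be the node of $y$. Let $e$ be the topmost node with $e=u_y$ or $u_y\in\mathrm{Sc}_{p+1}(e)$. By Lemma 9, $e$ is a proper node in $\mathrm{Sc}_p(t)\setminus\mathrm{Sc}_{p+1}(t)$, and both $y$ and the head of $e$ are $(p+1)$-exposed in $e$. It suffices to show $e\le e\theta$.

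Let $V$ consist of the free variables of $e$ which are bound in $t$ or belong to $E$. No $z\in V$ is $(p+1)$-exposed in $e$. For a bound $z$ we would get $e\in\mathrm{Sc}_{p+1}(\mathrm{bd}(z))$, against the choice of $e$. For $z\in E$, the node of $z$ lies in $\mathrm{Sc}_{p+1}(t)$, and we would get $e\in\mathrm{Sc}_{p+1}(t)$ by Lemma 9(2). In particular, the head of $e$ is not in $V$.

*Fetching a copy of $e$.* Put $K=A(e,\theta)$ and $G=\langle K\rangle_p$. Lemma 10(1) for $y$ gives $\langle A(t,\varepsilon)\rangle_{p+1}\sqsubseteq K$. Let $\varepsilon'$ be the extension of $\varepsilon$ from Lemma 10(2) with $P=G$. With Lemma 2(4) we obtain
$$e\varepsilon'\le\langle A(t,\varepsilon),G\rangle\le\big\langle\langle A(t,\varepsilon)\rangle_{p+1},G\big\rangle\le\langle K\rangle\le e\theta.$$
Let $\varepsilon''$ be like $\varepsilon'$, except that it maps the variables of $E$ to $\langle G\rangle$. We finish by proving $e\le e\varepsilon''\le e\varepsilon'$.

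*Proof of $e\le e\varepsilon''$.* Let $z\in V$ be $i$-exposed in $e$, so $i\le p$. Then $\varepsilon''(z)=\langle Z\rangle$ with $\langle K\rangle_i\sqsubseteq Z$. This is clear for $z\in E$. For a bound $z$ we have $e\in\mathrm{Sc}_i(\mathrm{bd}(z))\cap\mathrm{Sc}_i(t)$. Hence $\mathrm{bd}(z)\in\mathrm{Sc}_i(t)\cup\{t\}$ by Lemma 9(2), and Lemma 10(2) applies.

Now rename the occurrences of the free variables of $e$ apart. Apply the induction hypothesis to $e$, with $p+1$ for $q$ and the occurrences of variables from $V$ for $Y$, and rename back. It follows that $e$ is below the term in which each occurrence of a variable $z\in V$ is replaced by $\langle\langle A'\rangle_i\rangle$, for some $i$ such that $z$ is $i$-exposed in $e$. Here $A'$ is $A(e)$ with some heads replaced by $\langle\,\rangle$.

The variable $y$ does not occur in $A'$, since it is either the head of $e$ or $(p+2)$-exposed in $e$. Therefore $A'\sqsubseteq K$, and $e\le e\varepsilon''$ follows.

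*Proof of $e\varepsilon''\le e\varepsilon'$.* Call a node of $e$ *high* if it lies in $\mathrm{Sc}_q(t)$ and its head is a variable of order at least $q$. Every node of $e$ with its head in $E$ is high. Let $\eta'$ and $\eta''$ agree with $\varepsilon'$ and $\varepsilon''$, respectively, on the free variables of $e$. Both map every variable $x$ bound at a high node to $\langle G,x\rangle$ and fix the other variables bound in $e$.

Suppose that $z$ is bound in $t$ and $q$-exposed in a high node. By Lemma 9(2), $\mathrm{bd}(z)\in\mathrm{Sc}_q(t)\cup\{t\}$. The head of $\mathrm{bd}(z)$ has order at least $q+2$, so $\mathrm{bd}(z)$ is high or lies above $e$. In both cases $\eta'(z)=\langle Z\rangle$ with $G\sqsubseteq Z$.

Every high node $u$ has such a variable, namely the one witnessing $u\in\mathrm{Sc}_q(t)$. So $G\sqsubseteq A(u,\eta')$ by Lemma 10(1). Furthermore, the head of $u$ is either such a variable or belongs to $E$. Hence $\eta'$ and $\eta''$ map it to spans whose lists differ at most by $G$.

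We show $u\eta''\le u\eta'$ for all nodes $u$ of $e$, by induction on $u$. If $u$ is not high, both substitutions agree on its head and fix the variables bound at $u$, so monotonicity applies. Let $u$ be high and let $N=\lambda x_1\dots x_k.\,u'$ be one of its arguments. Then
$$N\eta''\,\bar x\ \le\ u'\eta''\ \le\ u'\eta'\ =_\beta\ N\eta'\,\langle G,x_1\rangle\cdots\langle G,x_k\rangle\ \le\ \langle G,N\eta',\bar x\rangle.$$
Thus $N\eta''\sqsubseteq A(u,\eta')$, and so $A(u,\eta'')\sqsubseteq A(u,\eta')$. By (1) this gives $u\eta''\le u\eta'$. The case $u=e$ is the desired inequality. ∎

*Proof (of Lemma 5).* Let $Z$ and $\theta$ be as in the definition of $s\prec_c t$. Since the comparison carries $l$, we have
$$\langle Z\rangle_l\sqsubseteq A(s,\theta).\tag{7}$$

(1) Suppose in addition that $\theta(z)=\langle\langle Z\rangle_{c'(z)}\rangle$ for $z\in\mathrm{dom}(c')$. For $j\le l$ we have $\langle Z\rangle_j\sqsubseteq\langle\langle Z\rangle_l\rangle_j$. So $r\prec_{c'}s$, applied to the list $\langle Z\rangle_l$, and (7) give
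$$r\theta\le\langle A(s)\theta,\langle Z\rangle_l\rangle\le s\theta\le\langle A(t)\theta,Z\rangle.$$

(2) Let $j=\min(\deg_s(y),l+1)$, which we may assume to be nonnegative, and let $\theta(y)=\langle Z_0\rangle$. Let $Z$ consist of a fresh variable of type $[j-1]$, or be empty if $j=0$. Redefine $\theta$ on $\mathrm{dom}(c)$ as in Definition 6, which does not change $A(t,\theta)$.

We have $\langle Z_0\rangle_j\sqsubseteq A(s,\theta)$ because $y$ is $j$-open in $s$, and $Z\sqsubseteq A(s,\theta)$ by (7). Hence
$$\langle Z_0,Z\rangle\le s\theta\le\langle A(t,\theta),Z\rangle.$$
This says $\langle Z_0\rangle_j\sqsubseteq A(t,\theta)$, so $y$ is $j$-open in $t$. ∎
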